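\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\tr}{^\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\gap}{gap}

\title{A Universal Reduction from Adaptive Linear Programming\\ to a Single Zero-Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical reductions of Dantzig and von Neumann write the input numbers into a fixed payoff matrix and read the answer from a maximin strategy. For linear programs with arbitrary real data, the reductions in the literature need more: either a bound on the size of a solution, or a sequence of games in which each depends on the solution of the previous one.

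We show that neither is needed, and that this holds well beyond linear programming. Every polynomial-time procedure that examines its real input by adaptively solving linear programs is simulated by \emph{one} zero-sum game of polynomial size. After the input is scaled to $[-1,1]$, each payoff is, up to sign, $0$, $1$, $2$, or an input number, in a pattern fixed in advance. Every maximin strategy yields the exact answer: its support selects a block of coordinates, and this block is rescaled. The converse also holds, so we obtain a characterization of the problems that have such a reduction.

As special cases, strictly complementary solutions of linear programs, lexicographic optima, and proper equilibria of matrix games each reduce to one game, over every ordered field. We also prove that the choice among many blocks cannot be avoided by any fast parallel reduction. In particular, the solution bound on which earlier single-game reductions rely cannot be computed from real data in polynomial size and polylogarithmic depth.
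\end{abstract}

\section{Introduction}\label{sec:intro}

Two of the oldest reductions in optimization lead to zero-sum games. \citet{Dan51} arranged the data of a linear program (LP) in a skew-symmetric payoff matrix, and \citet{vN53} turned the assignment problem into a game of hide-and-seek. Neither reduction computes anything of substance. The shape of the game is fixed in advance, the input numbers or their reciprocals are written into its cells, and the answer is a rescaled maximin strategy. This paper asks which problems can be handed to a zero-sum game in this way.

Even linear programming is a difficult case. Dantzig's game can have maximin strategies that say nothing about the LP. The repairs by \citet{Adl13}, \citet{BR23}, and \citet{vS24} put a large number $M$ into the game, which bounds the size of a solution and is derived from the encoding length of the input. \citet{ABV24} returned to von Neumann's construction and obtained reductions free of large numbers for two classes of LPs: those with a positive objective and right-hand side, and those with a nonnegative matrix. They asked how to go beyond these classes.

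The most recent account is by \citet{AvS26}. They point out that, after the announcement of a strongly polynomial LP algorithm \citep{OAI26}, a reduction is only informative if it is too weak to solve the LP by itself. For rational data they therefore require the game and the answer to be computable quickly in parallel, and they verify this for the games that use $M$. For real data they know of no strongly polynomial way to obtain $M$ short of solving the LP. Their reduction for this case, like Adler's, solves up to $m+n$ games one after another, for an LP with $m$ constraints and $n$ variables.

The obstacle is topological. A limit of maximin strategies of converging games is a maximin strategy of the limit game. Optimal solutions of LPs do not behave like this: the solution of $\max\{x : ax\le 0,\ 0\le x\le 1\}$ is $0$ for every $a>0$, but it is $1$ for $a=0$. In general such jumps occur where one of exponentially many subdeterminants vanishes, and a reduction that only copies its input cannot locate them.

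We show that the game can locate them itself. In fact, one game can carry out an entire adaptive computation, with exact comparisons and calls to an LP solver. Our reduction has the following features.
\begin{enumerate}
\item For an input $z\in[-1,1]^N$, every payoff is one of $0,\pm1,\pm2,\pm z_1,\dots,\pm z_N$. Which symbol goes into which cell does not depend on $z$.
\item The game has polynomial size and comes with a fixed list of blocks of columns. The support of any maximin strategy identifies a block, and rescaling the probabilities in this block gives an exact answer.
\item No assumption of rationality, boundedness of solutions, or nondegeneracy is made.
\end{enumerate}
We obtain three results.
\begin{enumerate}
\item A problem has a reduction of this kind if and only if it can be solved in polynomial time by adaptive LP feasibility queries whose coefficients are affine in the input (Theorem~\ref{thm:main} and Corollary~\ref{cor:char}).
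\item Linear programming with real data reduces to a single game, with no computation on the data other than scaling. The same is true for problems that are usually solved by a sequence of LPs, such as lexicographic optimization (Corollaries~\ref{cor:lp} and~\ref{cor:lex}).
\item The list of blocks is necessary. If the game for an $n\times n$ LP is built in polynomial size and polylogarithmic depth, then at least $n^{1/2-o(1)}$ different rescaling formulas are required (Theorem~\ref{thm:lower}). The earlier single-game reductions use one formula, so they cannot be made to work in parallel for real data. This lower bound is unconditional.
\end{enumerate}

The proof of the first result runs as follows. We express the computation as a sequence of tests, each asking whether a continuous function of the input is zero. A game cannot tell zero from a tiny number, so it has to follow both answers, which seems to produce exponentially many branches. We keep a branch only while every number it has declared to be zero is smaller than the \emph{square} of every number it has declared to be positive. The true branch is always kept, and an algebraic argument shows that only polynomially many branches are. Each surviving branch carries a weight that falls continuously to zero before the branch is dropped, and hashing assigns the survivors to polynomially many registers. The resulting computation has no branching and a known Lipschitz constant, and this allows one player to force the other to carry it out.

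\paragraph{Related Work}
The closest results are those of \citet{Adl13} and \citet{AvS26}. Our Algorithm~\ref{alg:test} is a quantitative form of their elimination of variables, and Corollary~\ref{cor:lp} reaches the conclusion of Remark~2 in \citet{AvS26} without the number $M$. Reductions that only substitute variables and constants go back to \citet{Val79}. For inputs given in binary, linear programming is P-complete \citep{DLR79}, and \citet{ABV24} note that the same follows for zero-sum games. Our theorem is a counterpart for real inputs, whose bits are not available. A recent preprint \citep{Vir26} obtains branch-free circuits of polynomial size for the optimal value of problems such as matching. Those functions are continuous and piecewise linear, while ours are discontinuous and piecewise rational.

Several of our tools have precedents. \citet{DGP09} run many copies of a computation to cope with unreliable comparisons inside a game, in an approximate setting. \citet{Meh14} evaluates piecewise linear circuits by an LP with rapidly decreasing costs, as we do in Lemma~\ref{lem:convex}. Our hashing is fingerprinting in the style of \citet{KR87}. Lemma~\ref{lem:chain} is a pigeonhole argument in the tradition of Siegel's lemma and resembles Goemans's lemma on geometrically decreasing sums \citep[see][]{Rad98}. A related counting bound for subdeterminants appears in the work on strongly polynomial linear programming \citep{OAI26,LTF26}, whose results we do not use. Our lower bound follows the parametric method of \citet{Mul99}.

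\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the maximum norm, and $\unit_j$ is the $j$th unit vector. The data $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$ define the pair
\[
(P)\quad \max\{c\tr x : Ax\le b,\ x\ge\zeros\},\qquad\qquad
(D)\quad \min\{b\tr y : A\tr y\ge c,\ y\ge\zeros\}.
\]
A vector $y\ge\zeros$ with $A\tr y\ge\zeros$ and $b\tr y<0$ certifies that $(P)$ is infeasible. A vector $x\ge\zeros$ with $Ax\le\zeros$ and $c\tr x>0$ certifies that $(D)$ is infeasible.

In the zero-sum game with matrix $G$, the row player (he) chooses a probability vector $p$, the column player (she) chooses a probability vector $q$, and she pays him $p\tr Gq$. The Minimax Theorem \citep{vN28} gives $\max_p\min_q p\tr Gq=\min_q\max_p p\tr Gq$, and this number is the \emph{value}. We call a strategy of either player \emph{maximin} if it guarantees the value. Passing to vertices extends the theorem to bilinear payoffs on two polytopes.

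\paragraph{Procedures}
The real input is a vector $z\in[-1,1]^N$; Remark~\ref{rem:scope} removes the restriction to the cube. A \emph{system} is a finite list of weak linear inequalities in nonnegative variables, in which every coefficient and right-hand side is an affine function of $z$ with integer coefficients, written out in binary.

A \emph{procedure} is a deterministic Turing machine that receives a discrete input, such as the dimensions of the problem, which determines $N$ and a number $k$. It learns about $z$ only by writing down systems and being told whether they are feasible at $z$. At the end it writes down a \emph{final system} with at least $k$ variables. Given a time bound $T\ge N+k$, we say that the procedure \emph{succeeds} at $z$ if it stops within $T$ steps and its final system is feasible at $z$. The first $k$ coordinates of any solution of the final system then form an \emph{outcome}. A procedure \emph{solves} a search problem if, at every instance, it succeeds and all its outcomes are correct answers.

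\begin{remark}\label{rem:power}
Feasibility queries give access to the usual operations of linear programming.

$(i)$ Free variables are differences of nonnegative ones. Optimality is expressed by adding the dual constraints and equating the objectives. The system $Bx\le h$ has a solution that satisfies row $i$ strictly if and only if $Bx\le \lambda h-\unit_i$, $\lambda\ge1$ is feasible.

$(ii)$ A procedure can isolate a vertex $x^*$ of a feasible system by turning inequalities, including the sign constraints, into equations for as long as feasibility is preserved. It can then use $x_j^*$ as a \emph{coefficient} in later systems. To multiply a variable $\lambda$ by $x_j^*$, it adds a copy of these equations with the right-hand side multiplied by $\lambda$. In particular, it can compare entries of simplex tableaux and pose LPs or games built from them.
\end{remark}

\paragraph{Templates}
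A \emph{template} $G$ is a matrix whose entries are among the symbols $0,\pm1,\pm2,\pm z_1,\dots,\pm z_N$. Substituting an input gives a game $G(z)$. A \emph{block} is a tuple $(j_0,j_1,\dots,j_k,j_*)$ of columns. It is \emph{active} in a strategy $q$ if
\[
q_{j_0}>0\quad\text{and}\quad q_{j_*}=0,
\]
and its \emph{reading} is then $(q_{j_1},\dots,q_{j_k})/q_{j_0}$. A template with a list of blocks \emph{solves} a search problem if, at every instance $z$, every maximin strategy of the column player in $G(z)$ has an active block, and the reading of every active block is a correct answer.

\section{Reducing to a Single Game}\label{sec:main}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
Fix a procedure. Given a time bound $T$ and a discrete input of length at most $T$, one can construct in time polynomial in $T$ a template $G$ and a list of blocks with the following property. Let $z\in[-1,1]^N$ be any point at which the procedure succeeds, and let $q$ be any maximin strategy of the column player in $G(z)$. Then
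\begin{enumerate}
\item at least one block is active in $q$, and
\item the reading of every active block is an outcome of the procedure at $z$.
\end{enumerate}
\end{theorem}

Throughout the proof, ``polynomial'' means polynomial in $T$. For the analysis we fix a point $z$ at which the procedure succeeds. None of the constructions depends on it.

\subsection{Feasibility by Zero Tests}\label{sec:tests}

We first embed all systems that the procedure could write into one matrix. Such a system has at most $T$ inequalities and $T$ variables, and its integers are smaller than $2^T$ in absolute value. After adding slack variables and padding with zeros, it reads
\[
\sum_{j=0}^{2T}a_{ij}(z)\,x_j=0\quad(i\in[T]),\qquad x\ge\zeros,\quad x_0=1,
\]
with the original variables listed first among $x_1,\dots,x_{2T}$. Let $\zeta_\ell$ run through the expressions $\pm2^{-h}$ and $\pm2^{-h}z_\nu$ for $h\in[T]$ and $\nu\in[N]$. Binary expansion gives sets $L_{ij}$ with $2^{-T}a_{ij}(z)=\sum_{\ell\in L_{ij}}\zeta_\ell$. Let $W=W(z)$ be the coefficient matrix of the equations
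\[
\sum_{j,\ell}\zeta_\ell\, x_{ij\ell}=0\quad\text{for all } i,\qquad\qquad
x_{ij\ell}+x'_{ij\ell}-x_j=0\quad\text{for all } i,j,\ell .
\]
This matrix does not depend on the system. We recover the system by forcing $x'_{ij\ell}=0$ for $\ell\in L_{ij}$ and $x_{ij\ell}=0$ for $\ell\notin L_{ij}$.

Denote the columns of $W$ by $W_0,\dots,W_{d-1}$, beginning with those of $x_0,\dots,x_{2T}$. The number $d\ge2$ is polynomial, and $\|W_j\|\le1$ for all $j$. Every system is now described by a set $S\ni0$ of columns, computable in polynomial time, and its solutions are the projections of the points of
\[
X(S)=\{x\ge\zeros : Wx=\zeros,\ x_0=1,\ x_j=0\text{ for }j\notin S\}.
\]

From here on, the input enters only through the function
\begin{equation}\label{eq:gap}
\gap(l,u)=\min_{x\in\R^d}\ \max\Big\{\|Wx\|,\ \max_j\,(l_j-x_j),\ \max_j\,(x_j-u_j)\Big\},\qquad l,u\in\R^d .
\end{equation}
This is the value of a feasible and bounded LP, so the minimum is attained. It is zero exactly if some $x$ satisfies $l\le x\le u$ and $Wx=\zeros$. Taking $x=\zeros$ shows that $0\le\gap(l,u)\le\|(l,u)\|$, and hence every minimizer has norm at most $2\|(l,u)\|$. Finally, $\gap(\delta l,\delta u)=\delta\gap(l,u)$ for $\delta\ge0$.

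Algorithm~\ref{alg:test} decides whether $X(S)$ is empty. It maintains a set $F\subseteq S$ and a number $\gamma$. Put $\varepsilon=\gamma/d$. For $j\in J\subseteq S\setminus F$, let $g(j,J)$ be the gap of the box
\[
x_i\in[-1,1]\ \ (i\in F),\qquad x_j=\varepsilon,\qquad x_i\in[0,\varepsilon]\ \ (i\in J\setminus\{j\}),\qquad x_i=0\ \ \text{otherwise}.
\]

\begin{algorithm}[t]
\caption{Deciding feasibility by zero tests}\label{alg:test}
\KwIn{A set $S$ of columns with $0\in S$}
\KwOut{Whether $X(S)$ is nonempty}
$F\leftarrow\emptyset$ and $\gamma\leftarrow1$\;
\While{true}{
$J\leftarrow\{j\in S\setminus F : g(j,\{j\})>0\}$\;
\If{$g(j,J)>0$ for all $j\in J$}{\KwRet{``infeasible'' if $0\in J$, and ``feasible'' otherwise}\;}
Let $j$ be the least element of $J$ with $g(j,J)=0$\;
$\gamma\leftarrow g(j,\{j\})/4$, and then $F\leftarrow F\cup\{j\}$\;
}
\end{algorithm}

\begin{lemma}\label{lem:alg}
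Algorithm~\ref{alg:test} answers correctly after at most $d+1$ rounds. If it answers ``feasible'', then $X(S)$ contains a point of norm at most $1/\gamma$, for the final value of $\gamma$.
\end{lemma}

\begin{proof}
The set $F$ grows in every round but the last. Let $V$ be the span of the columns in $F$. We show by induction that $0<\gamma\le1$ and that every $v\in V$ with $\|v\|\le\gamma$ has two representations:
\begin{enumerate}
\item[(a)] $v=Wy$, where $y$ is supported on $F$ and $\|y\|\le1$;
\item[(b)] $v=Wx$, where $x$ is supported on $S$ and $\zeros\le x\le\ones$.
\end{enumerate}
This is clear for $F=\emptyset$. Assume that it holds at the start of a round. Since $\|\varepsilon W\bar x\|\le\gamma$ whenever $\|\bar x\|\le1$, property (a) shows that, for all $j\in J'\subseteq S\setminus F$,
\begin{equation}\label{eq:test}
g(j,J')=0\iff W\bar x\in V\text{ for some $\bar x$ supported on $J'$ with }\zeros\le\bar x\le\ones,\ \bar x_j=1 .
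\end{equation}
In particular, $J$ consists of the columns of $S$ that lie outside $V$.

Suppose that the round selects $j$, and let $\bar x$ be given by \eqref{eq:test} for $J'=J$. Let $\mu\in(0,1]$ be the distance from $W_j$ to $V$. A point of $V$ nearest to $\varepsilon W_j$ has norm at most $2\varepsilon\le\gamma$. By (a), it follows that $g(j,\{j\})\le\varepsilon\mu$. The new number $\gamma'$ therefore satisfies $0<\gamma'\le\varepsilon\mu/4$.

Consider $v=\lambda W_j+v'$ with $v'\in V$ and $\|v\|\le\gamma'$. Then $|\lambda|\mu\le\gamma'$, so $|\lambda|\le\varepsilon/4$ and $\|v'\|\le\varepsilon/2$. Representing $v'$ by (a) and adding $\lambda\unit_j$ proves (a) for $v$. For (b), put $x^1=\lambda\unit_j+|\lambda|\bar x$. Then $\zeros\le x^1\le\frac12\ones$. The vector $v-Wx^1=v'-|\lambda|W\bar x$ lies in $V$ and has norm at most $\varepsilon/2+d\varepsilon/4\le\gamma/2$. By (b) and scaling, it equals $Wx^2$ for some $x^2$ supported on $S$ with $\zeros\le x^2\le\frac12\ones$. So $x^1+x^2$ represents $v$, which completes the induction.

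In the last round, \eqref{eq:test} shows that no nonzero $\bar x\ge\zeros$ supported on $J$ has $W\bar x\in V$. The restriction to $J$ of a point of $X(S)$ is mapped into $V$, so it is zero. Hence $X(S)=\emptyset$ if $0\in J$. If $0\notin J$, then $W_0\in V$, and (b) gives $x$ with $Wx=-\gamma W_0$. The point $(x+\gamma\unit_0)/(x_0+\gamma)$ lies in $X(S)$ and has norm at most $1/\gamma$.
\end{proof}

We now let the procedure answer each of its queries by Algorithm~\ref{alg:test}, and we run the algorithm once more on the final system. The result is a polynomial-time machine that performs at most $H$ \emph{tests}, for a polynomial $H$. Put $g_0=1$. The $t$th test asks whether a number $g_t=\gap(l,u)$ is positive, where every entry of $l$ and $u$ has the form
\begin{equation}\label{eq:entries}
\kappa\, g_i\qquad\text{with}\quad 0\le i<t\quad\text{and}\quad \kappa\in\Big\{0,\ 1,\ -1,\ \frac1d,\ \frac1{4d}\Big\}.
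\end{equation}
The machine computes the pairs $(\kappa,i)$ from the earlier answers alone.

A \emph{history} is a string $s\in\{0,1\}^t$ with $t\le H$, where $1$ stands for the answer ``positive'' and $0$ for ``zero''. We can feed the machine any history, whether or not its answers are right. If the machine stops, exceeds its time bound, or produces a malformed query, we let the remaining tests be $\gap(\zeros,\zeros)$. In this way every history $s$ of length $t$ defines numbers $g_1(s),\dots,g_t(s)\in[0,1]$, and $g_i(s)$ depends on $s$ only through $s_1,\dots,s_{i-1}$. A history of length $H$ also defines the column set $S(s)$ of the final system, with $S(s)=\{0\}$ if there is none. The \emph{true history} $s^*$ is the unique history of length $H$ in which all answers are right.

\subsection{Plausible Histories}\label{sec:plausible}

For a history $s$, define
\[
\alpha(s)=\min\big(\{\tfrac12\}\cup\{g_i(s): s_i=1\}\big),\qquad
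\beta(s)=\max\big(\{0\}\cup\{g_i(s): s_i=0\}\big).
\]
Then $s$ is a prefix of $s^*$ if and only if $\alpha(s)>0$ and $\beta(s)=0$. Along the true history, $\gamma$ is always $1$ or a quarter of a positive test value. By Lemma~\ref{lem:alg},
\begin{equation}\label{eq:bound}
X(S(s^*))\text{ contains a point of norm at most }4/\alpha(s^*).
\end{equation}

We call $s$ \emph{plausible} if $\beta(s)<\alpha(s)^2$. All prefixes of $s^*$ are plausible. To bound the number of plausible histories, we use that all test values are rational functions of the same $N$ numbers. Call a real number \emph{$\Delta$-simple} if it equals $f(z)/h(z)$, where $h(z)\ne0$ and each of $f$ and $h$ is an integer polynomial of degree at most $\Delta$ whose coefficients have absolute values summing to at most $2^\Delta$.

\begin{lemma}\label{lem:chain}
Let $v_1,\dots,v_K$ be positive $\Delta$-simple numbers with $v_1\le\frac12$ and $v_{i+1}\le v_i^2$ for all $i<K$. Then
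\begin{equation}\label{eq:chain}
2^K\le(\Delta K+1)^N(\Delta K+K+2).
\end{equation}
\end{lemma}

\begin{proof}
Write $v_i=f_i(z)/h_i(z)$. For $I\subseteq[K]$, let $P_I=\prod_{i\in I}f_i\prod_{i\notin I}h_i$. For each of the $2^{2^K}$ families of subsets of $[K]$, form the sum of the corresponding polynomials $P_I$. All these sums use monomials from a common set of size $(\Delta K+1)^N$. Their coefficients are integers of absolute value at most $2^{\Delta K+K}$, and there are fewer than $2^{\Delta K+K+2}$ such integers.

If \eqref{eq:chain} fails, then two different families have the same sum. We subtract the sums, evaluate at $z$, and divide by $\prod_i h_i(z)$. With $v_I=\prod_{i\in I}v_i$, this gives
\[
\sum_{I\subseteq[K]}\sigma_I\, v_I=0,\qquad\text{where the }\sigma_I\in\{0,1,-1\}\text{ are not all zero}.
\]
Order the sets $I$ by the number $\sum_{i\in I}2^{i-1}$. Moving from one set to the next multiplies $v_I$ by $v_j/(v_1\cdots v_{j-1})$ for some $j$. Since $v_{j+1}\le v_j^2$, this ratio does not increase with $j$, so it is at most $v_1\le\frac12$. The first nonzero term of the sum is therefore larger in absolute value than all later terms together, a contradiction.
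\end{proof}

\begin{lemma}\label{lem:few}
One can compute a polynomially bounded number $K$, independent of $z$, such that there are fewer than $K$ plausible histories of each length.
\end{lemma}

\begin{proof}
We first show that all test values are $\Delta$-simple for a polynomial $\Delta$. The number $\gap(l,u)$ is the minimum of $\theta$ subject to $\pm Wx\le\theta\ones$, $l-x\le\theta\ones$, and $x-u\le\theta\ones$. This polyhedron contains no line. The minimum is thus attained at a vertex, which is determined by $d+1$ linearly independent equations.

Given a history $s$, collect such equations for all its tests, and replace each entry $\kappa g_i$ with $i\ge1$ by $\kappa\theta_i$, where $\theta_i$ is the variable $\theta$ of the $i$th test. We obtain a block triangular, nonsingular system of order at most $H(d+1)$, and its solution has $\theta_i=g_i(s)$. After multiplication by $4d\,2^T$, every coefficient and right-hand side has the form $a$ or $az_\nu$ for an integer $a$ with $|a|\le4d\,2^T$. Cramer's rule now gives an explicit polynomial bound $\Delta\ge2$. Consequently, every $\alpha(s)$ is $\Delta$-simple as well.

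Let $s$ and $s'$ be different plausible histories of equal length, and let $i$ be the first position at which they differ, say $s_i=1$ and $s'_i=0$. Then
\[
0<\alpha(s)\le g_i(s)=g_i(s')\le\beta(s')<\alpha(s')^2 .
\]
So the numbers $\alpha(s)$ of the plausible histories of one length are distinct, and in decreasing order they satisfy the hypothesis of Lemma~\ref{lem:chain}. We take the least $K$ that violates \eqref{eq:chain}, which is $O(N\log(N\Delta))$.
\end{proof}

\subsection{Removing the Branches}\label{sec:circuit}

A \emph{circuit} has one input wire, which carries the number $1$, and a sequence of gates. A gate computes a rational linear combination of earlier wires, the maximum of two earlier wires, or $\gap(l,u)$ for two vectors $l,u$ of earlier wires. Minima and positive parts can be formed from these. An \emph{output gate} is a gap gate in which the vector $x$ in \eqref{eq:gap} is restricted to be nonnegative. The bounds stated after \eqref{eq:gap} also hold for output gates.

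\begin{lemma}\label{lem:circuit}
One can construct in polynomial time a circuit and a list of triples, each consisting of two wires $\tau,\chi$ with nonnegative values and an output gate, such that the following holds.
\begin{enumerate}
\item Some triple has $\tau>0$ and $\chi=0$.
\item In every such triple, each minimizer $x$ of the output gate satisfies $x/\tau\in X(S(s^*))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{register} is a vector of wires with values $(\delta,\delta s_1,\dots,\delta s_t)$, where $\delta\ge0$ and $s$ is a binary string. If $\delta>0$, we say that it \emph{holds} $s$ with \emph{weight} $\delta$. Otherwise it is \emph{empty}. The following five operations have circuits of polynomial size, and each produces only zeros when its inputs are zero.

\emph{Boolean computation.} On the values $0$ and $\delta$, the functions $\min$, $\max$, and $w\mapsto\delta-w$ act as conjunction, disjunction, and negation. By the standard simulation of Turing machines by Boolean circuits, we can compute $\delta b$ for every bit $b$ that is computable from $s$ in polynomial time.

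\emph{Lowering the weight.} If a wire carries $\omega\in[0,\delta]$, then $\min\{\omega,\delta s_i\}=\omega s_i$. So we can replace the weight $\delta$ by $\omega$.

\emph{Evaluating the tests.} If $|w|\le\delta$ and $b$ is a bit, then $bw=\max\{-\delta b,\min\{w,\delta b\}\}$. Suppose that $\delta g_0,\dots,\delta g_{t-1}(s)$ have been computed. For each entry of the vectors $l,u$ of the $t$th test and each pair $(\kappa,i)$ in \eqref{eq:entries}, we compute the bit that says whether this pair is used, and multiply $\kappa\delta g_i(s)$ by it. Summing over the pairs gives $\delta l$ and $\delta u$, and one gap gate gives $\delta g_t(s)$. From these values we obtain $\delta\beta(s)$ as the maximum of $0$ and the numbers $s_i\delta g_i(s)$. We obtain $\delta\alpha(s)$ as the minimum of $\delta/2$ and the numbers $\delta g_i(s)+\delta(1-s_i)$.

\emph{Filtering.} We compute $\delta\alpha(s)$ and $\delta\beta(s)$. Evaluating the tests again on a copy of the register with weight $\delta\alpha(s)$ gives $\delta\alpha(s)^2$. We then lower the weight to $\delta\,(\alpha(s)^2-\beta(s))_+$. A register that holds a plausible history still holds it afterwards. Every other register is empty afterwards.

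\emph{Merging.} Given two registers of equal length with weights $\delta$ and $\delta'$, we lower their weights to $(\delta-\delta')_+$ and $(\delta'-\delta)_+$ and add the two vectors. At least one summand is zero. The sum is therefore a register that is empty or holds a string held by one of the inputs. If one input is empty, the sum equals the other.

We use these operations to follow the plausible histories. Choose a prime $\pi$ with $KH^2<\pi\le2KH^2$. For $a\in\mathbb F_\pi$, let $h_a(s)=\sum_i s_ia^{i-1}\in\mathbb F_\pi$, where $a^0=1$. We build registers $R(t,a,b)$ for $0\le t\le H$ and $a,b\in\mathbb F_\pi$. The register $R(0,a,0)$ holds the string of length zero with weight $1$, and $R(0,a,b)$ is empty for $b\ne0$. To obtain $R(t,a,b)$, we append the bit $0$ to $R(t-1,a,b)$ and the bit $1$ to $R(t-1,a,b-a^{t-1})$, filter both, and merge the results. By induction, each of the two filtered registers, and hence $R(t,a,b)$, is empty or holds a plausible history $s$ of length $t$ with $h_a(s)=b$.

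Let $s^t$ be the prefix of $s^*$ of length $t$. For another history $s$ of this length, $h_a(s)-h_a(s^t)$ is a nonzero polynomial in $a$ of degree less than $H$. By Lemma~\ref{lem:few} and the choice of $\pi$, there is an $a$ such that $h_a(s)\ne h_a(s^t)$ for all $t\in[H]$ and all plausible $s\ne s^t$ of length $t$.

For this $a$, we claim that $R(t,a,h_a(s^t))$ holds $s^t$ for every $t$. This is true for $t=0$. If it is true for $t-1$, then one input of the merge holds $s^t$, because $s^t$ is plausible. The other input is empty, since otherwise it would hold a plausible history with the same hash value and a different last bit. This proves the claim. In particular, some register $R(H,a,b)$ holds $s^*$.

Finally, we attach a triple to every register $R(H,a,b)=(\delta,\delta s)$. Its wires are
\[
\tau=\delta\alpha(s)/4\qquad\text{and}\qquad\chi=\delta\beta(s),
\]
and its output gate has the box given by $x_0=\tau$, by $x_j\in[0,\delta]$ for $j\in S(s)\setminus\{0\}$, and by $x_j=0$ for $j\notin S(s)$. We have $\tau>0$ and $\chi=0$ if and only if the register holds $s^*$, which proves the first statement. In this case, $\tau$ times the point in \eqref{eq:bound} lies in the box and in the kernel of $W$. The output gate thus has value zero, so all its minimizers lie in the box and in the kernel. This proves the second statement.
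\end{proof}

\subsection{Circuits as Games}\label{sec:game}

It remains to make a maximin strategy evaluate the circuit. We pass through games of the following more flexible kind. In a \emph{polytope game}, the column player chooses $\xi\in\cX$, the row player chooses $y\in\cY$, and she pays him
\[
\Gamma(y,\xi)=y\tr\Big(C_0+\sum_{\nu=1}^N z_\nu C_\nu\Big)\xi .
\]
Here $\cX$ and $\cY$ are nonempty polytopes given by rational inequalities, the $C_\nu$ are rational matrices, and none of these depends on $z$. Some coordinates of $\xi$ that are nonnegative on $\cX$ are \emph{marked}.

\begin{lemma}\label{lem:convex}
From the circuit of Lemma~\ref{lem:circuit}, one can construct in polynomial time a polytope game in which every optimal $\xi$ lists the values of all wires and a minimizer for every gap gate. The wires $\tau,\chi$ and the minimizers of the output gates are marked.
\end{lemma}

\begin{proof}
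Let $w_0^*=1,w_1^*,\dots,w_L^*$ be the values of the wires, and write $w_{<t}=(w_0,\dots,w_{t-1})$. Every gate has the form
\[
w_t^*=\min_{x^t}\,f_t(w^*_{<t},x^t),
\]
where $x^t$ is absent unless the gate is a gap gate. The function $f_t$ is a maximum of polynomially many linear functions whose coefficients are affine in $z$. Let $\Lambda\ge1$ be an integer of polynomial bit size that bounds the sum of the absolute coefficients of each linear gate. Then each $f_t$ is $\Lambda$-Lipschitz in $w_{<t}$, and all wire values and minimizers have norm at most $2\Lambda^L$.

Let $\cX$ consist of all $\xi=(w,x^1,\dots,x^L)$ of norm at most $2\Lambda^L$ in which $w_0=1$ and the marked coordinates are nonnegative. With $\lambda_t=(1+2\Lambda)^{L-t}$, define
\[
\Phi(\xi)=\sum_{t=1}^L\lambda_t\max\{w_t,\ 2f_t(w_{<t},x^t)-w_t\}.
\]
Each summand is a maximum of linear functions. If the row player chooses, for each $t$, a probability distribution over these functions, we get a polytope game with $\max_y\Gamma(y,\xi)=\Phi(\xi)$.

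Put $e_t=|w_t-w_t^*|$. Then $f_t(w_{<t},x^t)\ge w_t^*-\Lambda\sum_{i<t}e_i$. We use the first term of the $t$th maximum if $w_t\ge w_t^*$, and the second term otherwise. In both cases the maximum is at least $w_t^*+e_t-2\Lambda\sum_{i<t}e_i$. Since $e_0=0$ and $\lambda_i-2\Lambda\sum_{t>i}\lambda_t=1$, summation gives
\[
\Phi(\xi)\ge\sum_{t=1}^L\lambda_tw_t^*+\sum_{t=1}^Le_t .
\]
The value $\sum_t\lambda_tw_t^*$ is attained by $w^*$ together with minimizers of the gates. Hence every optimal $\xi$ has $w=w^*$. Its $t$th maximum is then $2f_t(w^*_{<t},x^t)-w_t^*\ge w_t^*$, and optimality forces equality for every $t$. So each $x^t$ is a minimizer.
\end{proof}

The last step removes both the constraints and the large coefficients. Each player receives a list of rules, and the opponent is rewarded for pointing at a broken rule.

\begin{lemma}\label{lem:template}
From a polytope game one can construct in polynomial time a template $G$, a rational number $\eta>0$, and a column $j(i)$ for every marked coordinate $i$, with the following property. For every $z\in[-1,1]^N$ and every maximin strategy $q$ of the column player in $G(z)$, there is an optimal $\xi$ in the polytope game with $q_{j(i)}=\eta\,\xi_i$ for all marked $i$.
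\end{lemma}

\begin{proof}
\emph{A diagonal payoff.} The function $\Gamma$ is a sum of products $\zeta\,\psi(y)\,\phi(\xi)$, where $\zeta\in\{1,z_1,\dots,z_N\}$ and $\psi,\phi$ are linear. Write $\psi=(\psi+B)-B$ and $\phi=(\phi+B)-B$, where $B$ bounds these functions on the polytopes, and expand. This gives
\[
\Gamma(y,\xi)=\sum_{t=1}^\ell\zeta_t\,\psi_t(y)\,\phi_t(\xi),\qquad \zeta_t\in\{0,\pm1,\pm z_1,\dots,\pm z_N\},
\]
where $\psi_t$ and $\phi_t$ are rational affine functions that are nonnegative on $\cY$ and $\cX$, respectively. For every marked coordinate $i$ we include a term with $\zeta_t=0$, $\psi_t=0$, and $\phi_t(\xi)=\xi_i$. Let $\cU,\cV\subseteq\R^\ell_{\ge0}$ be the images of $\cX$ and $\cY$ under $(\phi_t)_t$ and $(\psi_t)_t$. The game is now played on $\cV\times\cU$ with payoff $v\tr Zu$, where $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_\ell)$.

\emph{Core equations.} By shifting variables and adding slacks, we write $\cU$ as the projection onto the first $\ell$ coordinates of a bounded set $\{x\ge\zeros: A'x=b'\}$ with integer data. We replace $b'$ by $b'x_0$ for a new variable $x_0$. We then introduce variables for the multiples $2^ix_j$ by doubling equations and expand all coefficients in binary. The equations are now homogeneous, with coefficients in $\{0,\pm1,\pm2\}$.

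Choose a polynomially bounded $h\ge1$ such that the variables sum to at most $2^h$ in every nonnegative solution with $x_0=1$. Add $h$ further variables equal to $2x_0,\dots,2^hx_0$, again by doubling. Also add a slack variable, and require that it and the earlier variables sum to the last of these $h$ variables. The sum of all variables is then $(3\cdot2^h-2)x_0$, and the first $\ell$ variables contribute at most half of it. We call the resulting equations the \emph{core equations}. Their nonnegative solutions with sum $\frac12$ project onto $\eta_0\,\cU$ for a rational $\eta_0>0$, and all points of $\eta_0\,\cU$ have coordinate sum at most $\frac14$.

We use the error bound of \citet{Hof52}, in the form given by \citet[Theorem~10.5]{Sch86}. If there are $n'$ core variables and $C=n'\cdot n'!\,2^{n'}$, then every nonnegative vector that violates each core equation and the condition on the sum by at most $\theta$ is within distance $C\theta$ of a nonnegative exact solution. Fix a polynomially bounded $r\ge2$ with $2^r\ge C$, and put $\eta=2^{-r}\eta_0$.

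\emph{Actions and rules.} The column player has one \emph{core action} for each core variable, the first $\ell$ of which we name $(t,0)$. She has \emph{chain actions} $(t,i)$ for $t\in[\ell]$ and $i\in[r]$. She also has \emph{challenges}, specified below. The rules for her strategy $q$ are:
\begin{enumerate}
\item The probabilities of the core actions satisfy the core equations.
\item The core actions have the same total probability as all other actions together.
\item $q_{t,i-1}=2q_{t,i}$ for all $t\in[\ell]$ and $i\in[r]$.
\end{enumerate}
We write each equation as two opposite inequalities, obtaining $Eq\le\zeros$. Let $\theta(q)=\max_i(Eq)_i\ge0$ be the largest violation, and let $\hat q=(q_{t,r})_{t\in[\ell]}$. The rules have two consequences.
\begin{enumerate}
\item[(A)] For every strategy $q$, some $u\in\eta\,\cU$ satisfies $\|\hat q-u\|\le2\theta(q)$. Indeed, the core actions have total probability within $\theta(q)/2$ of $\frac12$, so $(q_{t,0})_t$ is within $C\theta(q)$ of $\eta_0\,\cU$. Moreover, $|q_{t,r}-2^{-r}q_{t,0}|\le\theta(q)$.
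\item[(B)] Every $u\in\eta\,\cU$ has $\ones\tr u\le\frac1{16}$ and equals $\hat q$ for a strategy $q$ with $Eq=\zeros$ that puts probability at least $\frac14$ on any one prescribed challenge. Indeed, the core actions take probability $\frac12$ and the chain actions take at most $\frac14$.
\end{enumerate}
The same construction for $\cV$ gives the row player his actions, rules $E'p\le\zeros$, a vector $\hat p$, and a factor $\eta'$. Each player has one challenge for each inequality of the opponent. Denote the probabilities of the challenges by $p_{\rm ch}$ and $q_{\rm ch}$, and define $G$ by
\[
p\tr Gq=\hat p\tr Z\hat q+p_{\rm ch}\tr Eq-q_{\rm ch}\tr E'p .
\]
Two of these terms contribute to the same cell only if both actions are challenges. Challenges occur only in the second rule, with coefficients $\pm1$. Hence $G$ is a template.

\emph{Correctness.} Let $\omega$ be the value of $v\tr Zu$ on $\eta'\cV\times\eta\,\cU$, and let $f(u)=\max_{v\in\eta'\cV}v\tr Zu$. Consider any strategy $q$, and take $u$ from (A). By (B), the row player has a strategy $p$ with $E'p=\zeros$ and $\hat p\tr Zu=f(u)$ that puts all of its challenge probability, at least $\frac14$, on a most violated rule. Since the entries of $Z$ lie in $[-1,1]$,
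\begin{equation}\label{eq:penalty}
p\tr Gq\ \ge\ f(u)-\frac{2\theta(q)}{16}+\frac{\theta(q)}4\ =\ f(u)+\frac{\theta(q)}8\ \ge\ \omega .
\end{equation}
Symmetrically, the column player can hold every $p$ to a payoff of at most $\omega$. So $G(z)$ has value $\omega$. If $q$ is maximin, then \eqref{eq:penalty} forces $\theta(q)=0$ and $f(u)=\omega$. Thus $\hat q=u=\eta\,(\phi_t(\xi))_t$ for an optimal $\xi$. We let $j(i)$ be the action $(t,r)$, where $t$ is the term included for the marked coordinate $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:circuit}, \ref{lem:convex}, and~\ref{lem:template} in turn. For each triple, form a block from the columns assigned to $\tau$, to the coordinates $x_1,\dots,x_k$ of the output gate, and to $\chi$. In a maximin strategy these columns have probabilities $\eta\tau,\eta x_1,\dots,\eta x_k,\eta\chi$, where $x$ is a minimizer of the output gate. By Lemma~\ref{lem:circuit}, some block is active, and every active block has $x/\tau\in X(S(s^*))$. Since $S(s^*)$ describes the final system at $z$, the reading $(x_1,\dots,x_k)/\tau$ is an outcome.
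\end{proof}

The theorem has a simple converse, and together they answer the question with which we began.

\begin{corollary}\label{cor:char}
A search problem is solved by templates and blocks that can be constructed in polynomial time if and only if it is solved by a polynomial-time procedure.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, the procedure constructs the template and asks, for each block, whether
\[
G(z)q\le v\ones,\quad G(z)\tr p\ge v\ones,\quad \ones\tr p=\ones\tr q,\quad q_{j_0}=1,\quad q_{j_*}=0,\quad p,q\ge\zeros
\]
is feasible, where $v$ is free. The vectors $q$ that occur in solutions are exactly the rescaled maximin strategies in which this block is active. The procedure outputs the first feasible system, with $q_{j_1},\dots,q_{j_k}$ as the outcome.
\end{proof}

\begin{remark}\label{rem:scope}
The restriction to real inputs in a cube is inessential.

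$(i)$ For arbitrary $z\in\R^N$, take any $\vartheta\ge\max\{1,\|z\|\}$. Dividing all inequalities by $\vartheta$ makes their coefficients linear in $(1,z)/\vartheta\in[-1,1]^{N+1}$, and we use this vector as the input.

$(ii)$ For a fixed procedure, discrete input, and $T$, the conclusion of Theorem~\ref{thm:main} is a first-order sentence about the ordered field $\R$. By Tarski's transfer principle, it holds in every real closed field. It therefore holds in every ordered field, because passing to the real closure changes neither the feasibility of a linear system nor whether a given strategy is maximin.
\end{remark}

\section{Linear Programs with Real Data}\label{sec:lp}

We now apply the theorem to linear programming, and then show that its way of reading the answer cannot be made much simpler.

\subsection{One Game Suffices}

Multiplying $A$, $b$, and $c$ by a common positive number changes neither optimal solutions nor certificates. We may thus assume that all entries lie in $[-1,1]$, and we let them form the input $z$.

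\begin{corollary}\label{cor:lp}
For all $m$ and $n$, one can construct in time polynomial in $m+n$ a template and a list of blocks with the following property. For all data $(A,b,c)$ with entries in $[-1,1]$, every maximin strategy of the column player has an active block, and the reading $(y,x,t)$ of any active block satisfies:
\begin{enumerate}
\item If $t>0$, then $x/t$ and $y/t$ are strictly complementary optimal solutions of $(P)$ and $(D)$.
\item If $t=0$, then $y$ certifies that $(P)$ is infeasible or $x$ certifies that $(D)$ is infeasible.
\end{enumerate}
\end{corollary}

\begin{proof}
Let
\[
Q=\begin{pmatrix}\zeros&A&-b\\-A\tr&\zeros&c\\ b\tr&-c\tr&0\end{pmatrix}
\]
be Dantzig's matrix. By the theorem of \citet{Tuc56} on skew-symmetric matrices, some $w\ge\zeros$ satisfies $Qw\le\zeros$ and $w-Qw>\zeros$. So the system $w\ge\zeros$, $Qw\le\zeros$, $w-Qw\ge\ones$ is always feasible. We apply Theorem~\ref{thm:main} to the procedure that outputs this system.

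An outcome $w=(y,x,t)$ satisfies $Ax\le tb$, $A\tr y\ge tc$, and $b\tr y\le c\tr x$. If $t>0$, weak duality gives optimality, and $w-Qw>\zeros$ gives strict complementarity. If $t=0$, the last row of $w-Qw\ge\ones$ gives $c\tr x-b\tr y>0$, so $b\tr y<0$ or $c\tr x>0$.
\end{proof}

This procedure asks no queries at all. The next one uses many, and each depends on earlier answers.

\begin{corollary}\label{cor:lex}
Each of the following problems, with data in $[-1,1]$, is solved by templates and blocks that can be constructed in time polynomial in its dimensions.
\begin{enumerate}
\item Given $A$, $b$, and objectives $c^1,\dots,c^r$, find a point of $\{x\ge\zeros: Ax\le b\}$ that maximizes the objectives lexicographically, provided that one exists.
\item Given a zero-sum game, find a proper equilibrium.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first problem, the procedure describes the current face of the polyhedron by the set of inequalities, including sign constraints, that are required to be tight. For the next objective, it writes the primal-dual optimality system over this face. It then asks, for each inequality, whether some solution satisfies it strictly (Remark~\ref{rem:power}). The inequalities with a negative answer define the optimal face. After $r$ rounds, it outputs the system of the current face. All these systems have polynomial size.

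For the second problem, let $A$ be the payoff matrix. By \citet{PT92}, the proper equilibria are the pairs of strategies in the nucleolus of the game. For the row player, these are the strategies $p$ that lexicographically maximize the increasingly sorted vector $A\tr p$, and the column player's are defined symmetrically. Equivalently, $p$ maximizes the sum of the $i$ smallest entries of $A\tr p$ successively for $i=1,2,\dots$. This sum equals
\[
\max\{\,i\,t-\ones\tr e : t\in\R,\ e\ge\zeros,\ e\ge t\ones-A\tr p\,\}.
\]
With separate variables $(t,e)$ for each $i$, each player's task is an instance of the first problem. The procedure treats both and outputs the two final systems together.
\end{proof}

\subsection{Many Blocks Are Necessary}

When $(P)$ has an optimal solution, the games of \citet{BR23}, \citet{vS24}, and \citet{AvS26} deliver one through a single rescaling formula. We show that, for real data, this convenience requires a long sequential computation before the game is played.

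A \emph{network} is an acyclic arithmetic circuit with real constants and gates for $+$, $-$, $\times$, $\div$, and the sign function, where $a\div0=0$. Its size is its number of nodes, including inputs and constants. Consider a network that maps the data of an $n\times n$ LP to a payoff matrix of fixed dimensions, together with the coefficients of linear maps $U_1,\dots,U_r$ and linear functions $\tau_1,\dots,\tau_r$ on strategy pairs. We call it a \emph{reduction with $r$ formulas} if the following holds: whenever $(P)$ has an optimal solution and $(p,q)$ is a pair of maximin strategies, at least one of the quotients $U_i(p,q)/\tau_i(p,q)$ is defined and optimal for $(P)$. We place no restriction on how the right index $i$ is found. Corollary~\ref{cor:lp}, together with the initial scaling, gives such a reduction of logarithmic depth with polynomially many formulas.

\begin{theorem}\label{thm:lower}
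Every reduction with $r$ formulas, size $s$, and depth $h\ge1$ satisfies
\[
r^2\,h\,(h+\log s)=\Omega(n).
\]
\end{theorem}

\begin{proof}
\emph{A family of LPs with many jumps.} Let $f(t)=|2t-1|$. The set $Z$ of zeros of the iterate $f^\ell$ in $(0,1)$ has $2^{\ell-1}$ elements. For $t\in(0,1)$, consider the LP
\[
\min\Big\{\sum_{i=1}^\ell5^{-i}x_i\ :\ x_0=t,\quad x_i\ge\pm(2x_{i-1}-1)\text{ for }i\in[\ell]\Big\}.
\]
If $x_i$ exceeds $f(x_{i-1})$ by $\epsilon>0$, we can lower it by $\epsilon$ and raise each later $x_j$ by $2^{j-i}\epsilon$. This preserves feasibility and decreases the objective. The unique optimal solution is therefore $x_i=f^i(t)$. Combining the primal-dual optimality conditions with $x_\ell\le0$ gives a system $B(t)w\le a(t)$, $w\ge\zeros$ with $O(\ell)$ rows and columns and entries affine in $t$. It is feasible if and only if $t\in Z$.

For $t\in(0,1)^r$, consider now
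\[
\max\Big\{\sum_{i=1}^r u_i\ :\ B(t_i)w^i\le u_i\,a(t_i),\quad w^i\ge\zeros,\quad 0\le u_i\le1\ \text{ for }i\in[r]\Big\}.
\]
This LP is feasible and bounded. In each of its optimal solutions, $u_i=1$ if $t_i\in Z$ and $u_i=0$ otherwise. We may assume that $n/r$ exceeds a suitable constant, since otherwise the theorem is trivial. We choose $\ell=\Omega(n/r)$ such that the LP can be padded with zeros to size $n\times n$. From now on we regard the network as a function of $t\in\R^r$.

\emph{The output of the network is not continuous on any neighborhood of a point of $Z^r$.} Suppose that it is continuous on an open box in $(0,1)^r$ around $t^0\in Z^r$. We shrink the box until each of its sides contains only one point of $Z$. For $0\le i\le r$, let $T_i$ be the set of points of the box that differ from $t^0$ in exactly the first $i$ coordinates. On $T_i$, the optimal $u$ is the vector $u^{(i)}$ consisting of $i$ zeros followed by ones.

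Let $E_r$ be the set of all $(t,p,q)$ such that $t\in T_r$ and $(p,q)$ is a maximin pair at $t$. For $i<r$, let $E_i$ be the set of points in the closure of $E_{i+1}$ that have $t\in T_i$. By continuity of the payoffs, $E_i$ consists of maximin pairs. By compactness of the strategy sets, it projects onto $T_i$.

Pick a point of $E_0$ and a formula that is correct there. On an open neighborhood $O_0$ of this point, the formula is defined and its $u$-part has distance less than $\frac12$ from $u^{(0)}$. The set $O_0$ contains a point of $E_1$. A formula that is correct there stays at distance less than $\frac12$ from $u^{(1)}$ on an open neighborhood $O_1\subseteq O_0$ of that point. Continuing up to $O_r$, we find $r+1$ formulas whose $u$-parts on $O_r$ have distance less than $\frac12$ from $r+1$ different binary vectors. These formulas are distinct, a contradiction.

\emph{The output of the network is continuous outside a hypersurface of small degree.} For $i=0,\dots,h$ we construct a collection of open sets, called cells. On each cell, every node of depth at most $i$ is a quotient of polynomials of degree at most $2^i$ whose denominator has no zero in the cell. For $i=0$, the only cell is $\R^r$.

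Given a cell at stage $i<h$, let $P$ be the product of those numerators of nodes of depth at most $i$ that are not the zero polynomial. Its degree is at most $s2^i$. By \citet{War68}, the complement of the zero set of a nonzero polynomial of degree at most $D\ge1$ in $\R^r$ has at most $6(2D)^r$ connected components. We intersect the cell with the components of $\{P\ne0\}$ and obtain at most $6(s2^h)^r$ new cells. On each of them, every node of depth at most $i$ has constant sign. Hence the nodes of depth $i+1$ have the required form.

The output is continuous on the union of the final cells. The complement of this open set lies in the zero set of the product of all polynomials $P$ that we used. This product is nonzero and has degree at most
\[
h\,s\,2^h\big(6(s2^h)^r\big)^h=2^{O(rh(h+\log s))}.
\]
By the previous step it vanishes on the grid $Z^r$, so its degree is at least $|Z|=2^{\ell-1}$. Therefore $rh(h+\log s)=\Omega(\ell)=\Omega(n/r)$.
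\end{proof}

For polynomial size and polylogarithmic depth, the theorem gives $r\ge n^{1/2-o(1)}$. The case $r=1$ shows that the parallel reductions of \citet{AvS26} do not extend from rational to real data.

\begin{corollary}
Every network of polynomial size that computes, for all real $n\times n$ LPs, a bound $M$ that is valid for the game of \citet{BR23}, \citet{vS24}, or \citet{AvS26} has depth $\Omega(\sqrt n)$.
\end{corollary}

\begin{proof}
Given $M$, each of these games and its rescaling formula are obtained in constant depth \citep[Sections~3--5]{AvS26}. This yields a reduction with one formula.
\end{proof}

\section{Discussion}\label{sec:discussion}

A single zero-sum game, filled in with the raw data, is as powerful as any polynomial-time sequence of linear programs in our model. We close with comments on the form of this game and on the limits of the result.

\subsection{Production Planning Games}

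Adding $3$ to every payoff of a template does not change its maximin strategies and gives a matrix $G'$ with entries in $[1,5]$. The column player's maximin strategies are then the normalized optimal solutions of $\max\{\ones\tr\xi: G'\xi\le\ones,\ \xi\ge\zeros\}$. This is a production planning problem in the sense of \citet{ABV24}, and it belongs to both of their classes of LPs. These classes are therefore already universal for all problems covered by Corollary~\ref{cor:char}.

Our game does not share all the virtues of theirs. Its value is not meant to reveal the optimum of the LP, and most of its actions serve to verify a computation and have no economic meaning.

\subsection{Computational Considerations}

The reduction concerns exact maximin strategies. The probability that signals an active block can be arbitrarily small, as one expects when the answer depends discontinuously on the data. The template is built in polynomial time before the data are known, and we have not tried to build it in logarithmic space.

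Some restriction on the arithmetic of procedures is unavoidable. An extreme maximin strategy is given by Cramer's rule, so its readings are quotients of polynomials in $z$ whose degree is bounded by the size of the game. Hence $z_1^{2^n}$, which takes only $n$ multiplications, requires a template of exponential size.

Finally, the size of our game is a polynomial of high degree, which we made no attempt to reduce. For linear programming, Theorem~\ref{thm:lower} only demands about $\sqrt n$ blocks. It remains open whether there is a template whose size is close to that of Dantzig's game.

\end{document}
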